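# Distributed Stochastic Bandit Learning with Calibrated Forecasts and Delayed Context Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that collaborate for $T$ rounds on a $K$-armed linear contextual bandit in dimension $d$. The agents share a context, see a forecast of it before acting, and see the context itself afterwards. When each forecast is the exact law of the context, the total regret is of order $\sqrt{MT}$. We ask what happens when the forecasts are only *calibrated*, that is, correct on average over the rounds in which they are issued. If every context is always at least a constant fraction as likely as forecast, the minimax regret is $\tilde\Theta(M^{3/4}\sqrt{dT}+M(d^2T)^{1/3})$ for $M\ge\min\{K,d\}^2$. We also determine the dependence on that fraction and on the calibration error. The expected communication cost of our algorithm is $O(Md^3\log(MT))$. Finally, for fixed $d$ we find the optimal trade-off between the regrets under exact and calibrated forecasts: their product is $\tilde\Theta(M^{3/2}T)$. A protocol that is optimal for exact forecasts therefore gains nothing from collaboration, in the worst case, under calibrated ones.

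## I. Introduction

Many sequential decisions are made on the basis of a forecast. A farmer irrigates before knowing whether it will rain, and a retailer orders stock before knowing the demand. Bandits with context distributions [2] model such decisions when the reward function must also be learned. The learner sees a distribution $\mu_t$, chooses an action, and receives a reward that depends on a context $c_t$ drawn from $\mu_t$.

Lin and Moothedath [1] introduced a distributed version of this problem. There, $M$ agents receive the same forecast, face the same context, and observe that context after acting. Their regret bound grows as $\sqrt{MT}$, compared with $M\sqrt T$ for agents that learn separately.

This model assumes that $\mu_t$ is the true conditional law of $c_t$ in every round. Forecasters are usually held to the weaker standard of calibration [5], [6]: it should rain on half of the days for which a 50% chance was announced. A calibrated forecaster may announce 50% throughout a season that starts wet and ends dry. An agent that always responds to a given forecast in the same way cannot be hurt by such errors, because they cancel. A learning agent changes its response over time, so for this agent they need not cancel.

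Our goal is to determine how much of the gain from collaboration survives under calibration. The agents collect $M$ rewards per round but only one context, so they cannot detect forecast errors any faster than one agent can. They can, however, settle on a fixed response sooner. In a small problem, estimating the rewards to accuracy $s$ takes about $1/(Ms^2)$ rounds. Hedging against forecast errors during these rounds costs each agent $1/(s\sqrt M)$, and keeping an $s$-optimal response afterwards costs $Ts$. Balancing the two suggests a total regret of $M^{3/4}\sqrt T$. We prove that this is the right order for long horizons, even when the forecasts change in every round.

Our contributions are the following.

- We formulate distributed linear bandits with calibrated forecasts, and give an algorithm whose communication cost is logarithmic in $T$ (Theorem 1).
- We prove a lower bound that matches up to logarithmic factors when $K$ is bounded or $M\ge\min\{K,d\}^2$ (Theorem 2). It also shows that no number of agents brings the worst-case regret per agent below order $T^{1/3}$.
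- We determine the optimal trade-off between exact and calibrated forecasts (Theorem 3).

Section II formulates the problem and Section III reviews earlier work. Section IV contains the algorithm, the main theorems and the regret analysis. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Setting and Notations

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\|z\|_V=\sqrt{z^\top Vz}$. The pseudoinverse of $V$ is $V^+$, and $\mathrm{TV}$ is total variation distance. For a distribution $p$ and a function $f$ on the actions, $\langle p,f\rangle=\sum_xp(x)f(x)$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\log(dKMT)$.

### B. Problem Setting: Distributed Linear Bandits with Calibrated Forecasts

The action set $\mathcal X$ has $K\ge2$ elements. The context set $\mathcal C$ is finite, and none of our bounds depends on its size. The features $\phi_{x,c}$ are known and span $\mathbb R^d$. The mean reward is $r(x,c)=\langle\theta^\star,\phi_{x,c}\rangle$ for an unknown $\theta^\star$. Throughout, $d\ge2$ and $T\ge2d$.

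In round $t$ the environment chooses two distributions on $\mathcal C$, a *forecast* $\mu_t$ and a *true law* $\nu_t$. It may use $\theta^\star$, its own randomness, and all past contexts and actions. It does not see rewards or messages. The agents observe $\mu_t$ only, and agent $i$ chooses $x_{t,i}$. A context $c_t\sim\nu_t$ is drawn independently of these choices and is then shown to all agents. Agent $i$ also receives
$$y_{t,i}=r(x_{t,i},c_t)+\eta_{t,i}.$$
The agents communicate through a server, and the communication cost is the number of scalars sent.

Let $\psi_{x,\mu}=\mathbb E_{c\sim\mu}\phi_{x,c}$. Let $x^\star(\mu)$ maximize $\langle\theta^\star,\psi_{x,\mu}\rangle$, with ties broken in a fixed order. We use the benchmark of [1], [2]:
$$\mathcal R(T)=\mathbb E\sum_{i=1}^M\sum_{t=1}^T\big[r(x^\star(\mu_t),c_t)-r(x_{t,i},c_t)\big].$$
We take the expectation because, with a shared context, the realized sum can fluctuate by order $M\sqrt T$ even when all actions are equally good.

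**Assumption 1.** The noises $\eta_{t,i}$ are independent of each other and of all other sources of randomness. They satisfy $\mathbb E\exp(u\eta_{t,i})\le\exp(u^2/2)$ for all $u\in\mathbb R$. Also, $r(x,c)\in[0,1]$ for all $x,c$.

**Assumption 2 (calibration).** For some $C\ge0$,
$$\mathbb E\sum_{\mu}\Big\|\sum_{t:\,\mu_t=\mu}(\nu_t-\mu)\Big\|_1\le C,$$
where the outer sum is over the distinct forecasts issued.

**Assumption 3 (coverage).** For some $\kappa\in[1,\infty]$, we have $\nu_t(c)\ge\mu_t(c)/\kappa$ for all $t$ and $c$.

Let $\mathcal E(\kappa,C)$ be the class of environments satisfying these assumptions. Assumption 3 is vacuous for $\kappa=\infty$. The class $\mathcal E(1,0)$ consists of the *exact* forecasts $\nu_t=\mu_t$ studied in [1], [2]. In $\mathcal E(2,0)$, by contrast, $\sum_t\|\nu_t-\mu_t\|_1$ can be of order $T$.

## III. Related Work

Context distributions were introduced for one agent in [2] and extended to a team in [1]. Distributed and parallel linear bandits with contexts known in advance were studied in [3], [4], where the leading regret term also scales as $\sqrt{MT}$. The closest model with inexact forecasts is distributionally robust Bayesian optimization [7]. It has a reference distribution and a hidden true distribution, as ours does, but a single learner and a worst-case benchmark. Its general bound contains the sum of the per-round error margins, which can be linear in $T$ for perfectly calibrated forecasts. The authors of [7] suggest that a coverage condition should help.

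The value of calibration to an agent with a *known* utility is well studied; see [8], [9]. Reference [10] addresses the gap between average and individual correctness through a betting mechanism. Reference [11] treats unknown payoffs by running a separate bandit algorithm for each forecast profile, so its guarantee depends on the number of profiles. To our knowledge, the effect of calibration on collaborative learning has not been studied.

Our algorithm uses several existing tools.

- The repair lists, and the potential argument that bounds their length, are due to Jin [12]. Jin uses one repair radius, whereas we chain all radii.
- Hierarchies of exponential weights appear in [13], and variance bounds for exponential weights in [14].
- The method of mixtures and rare updates follow [15], [3].
- The leverage bonus follows [16], the use of an on-policy squared error follows [17], and the optimistic term in the weights is in the spirit of [18].

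## IV. Distributed Chained Hedging for Linear Bandits with Calibrated Forecasts

### A. Proposed Algorithm and Guarantee

The algorithm has a temperature $s\in[1/T,1]$ and an optimism weight $\Lambda\ge0$. For $a\in\mathbb R^{\mathcal X}$, let $\mathrm{sm}(a)$ be the distribution proportional to $\exp(a(x)/s)$. Put
$$v_t(x)=\langle\theta^\star,\psi_{x,\mu_t}\rangle,\qquad \pi_t^\star=\mathrm{sm}(v_t).$$
The agents compete with $\pi_t^\star$ on the realized contexts. This policy is a fixed function of the forecast, so calibration applies to it. It is also smooth, so the candidates for it nearly agree once the values are known to accuracy well below $s$, and hedging among them becomes cheap.

**Shared statistics.** The Kiefer–Wolfowitz theorem [19] gives a distribution on the features whose second moment matrix $\Sigma$ satisfies $\|\phi_{x,c}\|^2_{\Sigma^{-1}}\le d$ for all $x,c$. With $V_0=d\Sigma$,
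$$\|\phi_{x,c}\|_{V_0^{-1}}\le1,\qquad\|\theta^\star\|_{V_0}^2\le d.\tag{1}$$
Let $V_t=V_0+\sum\phi\phi^\top$ and $b_t=\sum\phi y$. Both sums run over the realized features and rewards synchronized before round $t$. Define
$$\hat\theta_t=V_t^{-1}b_t,\quad w_t(x)=\|\psi_{x,\mu_t}\|_{V_t^{-1}},\quad L=d\log(1+MT),\quad\beta=2\sqrt L.$$
By (1), $\log(\det V_t/\det V_0)\le L$ for all $t\le T+1$. Also $L\ge\max\{3,d,2\log T\}$.

**Experts.** Let $J=1+\lceil\log_2\beta\rceil$ and $\rho_j=2^{J-1-j}$ for $0\le j<J$. Thus $\rho_0\ge\beta$ and $\rho_{J-1}=1$.

For $1\le j<J$, let $\mathcal S_j$ be the set of lists of at most $\beta^2/\rho_j^2$ *repairs* $(\tau,x,\epsilon)\in[T]\times\mathcal X\times\{\pm1\}$. A list $e_j\in\mathcal S_j$ defines
$$\theta_t^{e_j}=V_t^{-1}\Big(b_t+\rho_j\sum_{(\tau,x,\epsilon)\in e_j:\ \tau\le t}\epsilon\,\frac{\psi_{x,\mu_\tau}}{w_\tau(x)}\Big),$$
with $0/0=0$. Let $\mathcal S_J$ be an $(s/T)$-net, of size at most $(3T/s)^d$, of the unit ball of the norm $\max_{x,c}|\langle\cdot,\phi_{x,c}\rangle|$. For $e_J\in\mathcal S_J$ put $\theta_t^{e_J}=e_J$. Since $|\mathcal S_j|\le(2KT+1)^{\beta^2/\rho_j^2}$ for $j<J$,
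$$\rho_{j-1}^2\log|\mathcal S_j|\le16L\log(2KT+1)\qquad\text{for all }j\in[J].\tag{2}$$

An *expert* is a tuple $e=(e_1,\dots,e_J)\in\prod_j\mathcal S_j$. In round $t$ it starts from $a_0(x)=\langle\hat\theta_t,\psi_{x,\mu_t}\rangle$. For $j=1,\dots,J$, it takes $a_j(x)$ to be the projection of $\langle\theta_t^{e_j},\psi_{x,\mu_t}\rangle$ onto the interval
$$\big[a_{j-1}(x)-\rho_{j-1}w_t(x),\ a_{j-1}(x)+\rho_{j-1}w_t(x)\big].\tag{3}$$
It recommends $\pi_t^e=\mathrm{sm}(a_J)$. Coarse levels have few choices and a large effect, while fine levels have many choices and a small effect.

**Weights.** Let $\lambda_1,\dots,\lambda_J\in(0,1]$ be the rates set in Algorithm 1. For a function $G$ on experts, put $\Phi_J[G]=G$ and
$$\Phi_{j-1}[G](e_{<j})=\frac1{\lambda_j}\log\Big(\frac1{|\mathcal S_j|}\sum_{e_j}\exp\big(\lambda_j\Phi_j[G](e_{\le j})\big)\Big).$$
Let $q[G]$ be the distribution on experts with conditionals $q(e_j\mid e_{<j})\propto\exp(\lambda_j\Phi_j[G](e_{\le j}))$.

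**Scores.** Given the action distribution $p_t$, define
$$\Sigma_t(c)=\sum_xp_t(x)\phi_{x,c}\phi_{x,c}^\top,\qquad z_t(c)=M\operatorname{tr}(V_t^{-1}\Sigma_t(c)).$$
Before acting, the agents compute the index $I_t(x)=\langle\hat\theta_t,\psi_{x,\mu_t}\rangle+\beta w_t(x)$. Once $c_t$ is revealed, they compute $U_t(x)$, the projection onto $[0,1]$ of
$$\langle\hat\theta_t,\phi_{x,c_t}\rangle+\gamma\|\phi_{x,c_t}\|^2_{\Sigma_t(c_t)^+}.$$

---

**Algorithm 1: Distributed chained hedging**

**Initialization:** $\Gamma=\min\{K,d\}$, $\ \gamma=\sqrt{d/(\Gamma MT)}$, and
$$m=\min\Big\{T,\ \kappa d\Big(\frac1s+\frac1{Ms^2}\Big)\Big\},\qquad\lambda_j=\frac{\sqrt{d/m}}{\rho_{j-1}^2}.$$

**For** $t=1,\dots,T$, every agent $i$ does the following.

1. Observe $\mu_t$ and set $h_t(e)=\langle\pi_t^e,I_t\rangle$ for every expert $e$.
2. Set $G_t=\sum_{\tau<t}g_\tau+\Lambda\sum_{\tau\le t}h_\tau$, $\ q_t=q[G_t]$ and $p_t=\sum_eq_t(e)\pi_t^e$.
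3. Draw $x_{t,i}\sim p_t$ independently of the other agents, and play it.
4. Observe $c_t$ and $y_{t,i}$, and set $g_t(e)=\langle\pi_t^e,U_t\rangle$.
5. **Synchronization round.** If $t=T$, or if the sum of $z_\tau(c_\tau)$ since the last synchronization is at least 1, send the unsynchronized sums $\sum\phi\phi^\top$ and $\sum\phi y$ to the server and receive the new totals.

---

Every agent computes the same $p_t$ and the same trigger from common information. Note that $m\ge d$, so $\lambda_j\le1$. Our results are stated in terms of
$$F=\min\Big\{\sqrt{dT},\ \max\Big\{\sqrt{dT}\Big(\frac\kappa M\Big)^{1/4},\ (\kappa d^2T)^{1/3}\Big\}\Big\}.$$

**Theorem 1.** *Algorithm 1 with $s=F/T$ and $\Lambda=0$ satisfies, in every environment of $\mathcal E(\kappa,C)$,*
$$\mathcal R(T)\le\tilde O\big(MF+\sqrt{\Gamma dMT}\big)+M\min\{C,T\}.$$
*It does not need to know $C$. Its expected communication cost is $O(Md^3\log(MT))$.*

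*Proof.* See Section IV-B. ∎

**Theorem 2.** *For every $d,K\ge2$ there is a feature map with the following property. For all $M\ge1$, $T\ge2d$, $\kappa\in[2,\infty]$ and $C\ge0$, every protocol, even with unlimited communication, has*
$$\mathcal R(T)=\Omega\big(MF+M\min\{C,T\}\big)$$
*in some environment of $\mathcal E(\kappa,C)$.*

*Proof.* See Section V. ∎

Since $MF\ge M^{3/4}\sqrt{dT}$, the two bounds match up to logarithmic factors whenever $M\ge\Gamma^2$ or $\Gamma$ is bounded. For $C=0$ and constant $\kappa\ge2$, the minimax regret is then
$$\tilde\Theta\big(M^{3/4}\sqrt{dT}+M(d^2T)^{1/3}\big).$$
For $C=0$ and $\kappa\ge M$ it is $\tilde\Theta(M\sqrt{dT})$. Some coverage is therefore necessary for the regret to be sublinear in $M$.

**Theorem 3.** *Treat $d$ and $\kappa\in[2,\infty)$ as constants. Let $T\ge2^{14}M^{3/2}$ and $\sqrt{MT}\le A\le M^{3/4}\sqrt T$, and put $A'=M^{3/2}T/A$.*

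*(a) Algorithm 1 with $s=A/(MT)$ and $\Lambda=A'/A$ has regret $\tilde O(A)$ on $\mathcal E(1,0)$ and $\tilde O(A')$ on $\mathcal E(\kappa,0)$.*

*(b) For the feature map of Theorem 2, every protocol with regret at most $A$ on all of $\mathcal E(1,0)$ has regret $\Omega(A')$ in some environment of $\mathcal E(2,0)$.*

*Proof.* See Section IV-B for (a) and Section V for (b). ∎

Taking $A$ of order $\sqrt{MT}$ in (b) gives regret $\Omega(M\sqrt T)$, the order attained without any communication.

### B. Regret Analysis

The upper bounds follow from Theorem 9 below, which rests on five lemmas.

An *epoch* consists of the rounds between two synchronizations, and its last round is called *closing*. Let $N$ be the number of epochs, and regard epochs $N+1,\dots,T$ as empty. For epoch $k$ we use the following notation.

- $V_{(k)}$ and $\hat\theta_{(k)}$ are the matrix and the estimate in use.
- $D_k=\sum\phi\phi^\top$ and $\xi_k=\sum\phi\eta$ are summed over all plays of the epoch.
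- $D_k'$ is the part of $D_k$ from non-closing rounds.
- $X_k=\operatorname{tr}(V_{(k)}^{-1}D_k)$ and $X_k'=\operatorname{tr}(V_{(k)}^{-1}D_k')$.

Let $\mathcal G_k$ be generated by everything up to the end of epoch $k$ except that epoch's noises and rewards. No decision of the agents or the environment uses a reward before it is synchronized. Hence, for all $u\in\mathbb R^d$,
$$\mathbb E[\exp\langle u,\xi_k\rangle\mid\mathcal G_k]\le\exp(\tfrac12\|u\|_{D_k}^2).\tag{4}$$
In particular, given $\mathcal G_k$, the vector $\xi_k$ has mean zero and covariance at most $D_k$.

The first lemma bounds the number of epochs and the time spent on uncertain actions. Let
$$\omega_t=\sum_xp_t(x)\min\{1,w_t(x)^2/s^2\}.$$

**Lemma 4.** *We have $\mathbb EN\le4L$. Given the history at the start of epoch $k$, the expectation of $\exp(X_k')$ is at most 8. Moreover,*
$$\mathbb E\sum_t\omega_t\le\frac{16Lm}d,\qquad\mathbb E\sum_t\langle p_t,w_t\rangle\le8\kappa L+\sqrt{\frac{8\kappa LT}M}.$$

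*Proof.* Given the past and $c_t$, the $M$ variables $\|\phi_{x_{t,i},c_t}\|^2_{V_t^{-1}}$ are independent, lie in $[0,1]$, and have means summing to $z_t(c_t)$. The same information determines whether $t$ is closing. On $[0,1]$ we have $\exp(-y)\le1-0.6y$ and $\exp(y)\le1+2y$. Optional stopping therefore gives, conditionally on the start of the epoch,
$$\mathbb E\exp\Big(-X_k+0.6\sum_{t}z_t(c_t)\Big)\le1,\qquad\mathbb E\exp\Big(X_k'-2\sum_{t\text{ non-closing}}z_t(c_t)\Big)\le1,$$
where the sums are over the epoch. The second sum is less than 1, which proves the claim about $X_k'$.

Let $\chi_k$ indicate that the first sum reaches 1. Then the conditional expectation of $\chi_k\exp(-X_k)$ is at most $\exp(-0.6)<2/3$. Since $\log(1+X)\ge1-\exp(-X)$ for $X\ge0$, every epoch that starts satisfies
$$\mathbb E[\log(1+X_k)+1-\chi_k\mid\text{start of epoch }k]\ge1/3.$$
At most one nonempty epoch has $\chi_k=0$. Also $1+X_k\le\det V_{(k+1)}/\det V_{(k)}$. Summing gives $\mathbb EN\le3(L+1)\le4L$.

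The last two claims are trivial for $\kappa=\infty$, so let $\kappa<\infty$. Each epoch contributes at most 2 to $\sum_t\min\{1,z_t(c_t)\}$. Put $\bar z_t=\mathbb E_{c\sim\mu_t}\min\{1,z_t(c)\}$. The function $z_t$ is fixed before $c_t$ is drawn, so Assumption 3 gives
$$\mathbb E\sum_t\bar z_t\le2\kappa\,\mathbb EN\le8\kappa L.\tag{5}$$
Define $\tilde w_t(x)=\mathbb E_{c\sim\mu_t}[\|\phi_{x,c}\|_{V_t^{-1}}\mathbf 1\{z_t(c)\le1\}]$. By convexity and (1),
$$w_t(x)\le\bar z_t+\tilde w_t(x),\qquad\langle p_t,\tilde w_t^2\rangle\le\bar z_t/M.$$
Using $\min\{1,y^2\}\le y$, we obtain
$$\omega_t\le2\bar z_t\Big(\frac1s+\frac1{Ms^2}\Big),\qquad\langle p_t,w_t\rangle\le\bar z_t+\sqrt{\bar z_t/M}.$$
The claims follow from (5), the bound $\omega_t\le1$, and the Cauchy–Schwarz inequality. ∎

Next we show that one expert tracks the true values. The proof adapts the repair argument of [12] to epochs.

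**Lemma 5.** *With probability at least $1-J/T$, both of the following hold.*

*(i) $\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta$ for all $t$.*

*(ii) Some expert $e^\circ$ has $|a_J(x)-v_t(x)|\le s/T$ for all $t$ and $x$.*

*Proof.* Fix $1\le j<J$ and build a list $e_j^\circ$ as follows. Write $S=V_t(\theta_t^{e_j^\circ}-\theta^\star)$ for the list built so far. In round $t$, while some $x$ satisfies
$$|\langle V_t^{-1}S,\psi_{x,\mu_t}\rangle|>\rho_jw_t(x),$$
append $(t,x,\epsilon)$, with $\epsilon$ opposite in sign to this inner product. A repair changes $\|S\|^2_{V_t^{-1}}$ by at most $-2\rho_j^2+\rho_j^2=-\rho_j^2$, so the loop terminates.

With $n$ the current length of the list and $V$ the current matrix, put
$$Z=\sqrt{\frac{\det V_0}{\det V}}\,\exp\Big(\frac{\|S\|^2_{V^{-1}}+n\rho_j^2}2\Big).$$
Repairs do not increase $Z$. Synchronization replaces $(S,V)$ by $(S+\xi_k,V+D_k)$. By (4) and the identity
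$$\frac{\exp(\frac12\|S\|_{V^{-1}}^2)}{\sqrt{\det V}}=(2\pi)^{-d/2}\int\exp\big(\langle u,S\rangle-\tfrac12\|u\|_V^2\big)\,du,$$
this step does not increase $Z$ in conditional expectation. So $Z$ is a nonnegative supermartingale in the filtration that reveals each noise when it is synchronized.

By (1), $Z$ starts at a value at most $\exp(d/2)$. The maximal inequality shows that, with probability at least $1-1/T$, at all times
$$\|S\|^2_{V^{-1}}+n\rho_j^2\le d+L+2\log T\le\beta^2.$$
In that case $e_j^\circ\in\mathcal S_j$. The same argument without repairs gives (i). Take a union bound over these $J$ events, and let $e_J^\circ$ be a net point nearest to $\theta^\star$.

By (i), $|a_0(x)-v_t(x)|\le\rho_0w_t(x)$. Suppose that $|a_{j-1}(x)-v_t(x)|\le\rho_{j-1}w_t(x)$. Then the interval (3) contains $v_t(x)$, so projecting onto it cannot increase the distance to $v_t(x)$. Hence $|a_j(x)-v_t(x)|$ is at most $\rho_jw_t(x)$ if $j<J$, and at most $s/T$ if $j=J$. Induction proves (ii). ∎

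The third lemma bounds the cost of using the scores $U_t$ in place of the rewards $r_t=r(\cdot,c_t)$.

**Lemma 6.** *There are random variables $W_t\ge0$ such that $\langle\pi-p_t,r_t-U_t\rangle\le W_t$ for every distribution $\pi$ on $\mathcal X$, and*
$$\mathbb E\sum_tW_t=\tilde O\big(d+\sqrt{\Gamma dT/M}\big).$$

*Proof.* Let $\ell_t=\|\hat\theta_t-\theta^\star\|^2_{\Sigma_t(c_t)}$ and $\zeta(x)=\|\phi_{x,c_t}\|^2_{\Sigma_t(c_t)^+}$. Since $p_t$ has full support, every $\phi_{x,c_t}$ lies in the range of $\Sigma_t(c_t)$. Therefore
$$|\langle\hat\theta_t-\theta^\star,\phi_{x,c_t}\rangle|\le\sqrt{\ell_t\zeta(x)}\le\gamma\zeta(x)+\frac{\ell_t}{4\gamma}.$$
It follows that $r_t-U_t\le\ell_t/(4\gamma)$ and $U_t-r_t\le2\gamma\zeta+\ell_t/(4\gamma)$. Also $\langle p_t,\zeta\rangle=\operatorname{rank}\Sigma_t(c_t)\le\Gamma$. We may thus take $W_t=2$ on closing rounds and $W_t=2\gamma\Gamma+\ell_t/(2\gamma)$ on the others.

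To bound the sum of the $\ell_t$, put
$$u_k=\hat\theta_{(k)}-\theta^\star,\qquad Y_k=\|u_k\|^2_{V_{(k)}},\qquad\Delta_k=Y_k-\|V_{(k)}u_k\|^2_{V_{(k+1)}^{-1}}\in[0,Y_k].$$
Since $V_{(k+1)}u_{k+1}=V_{(k)}u_k+\xi_k$, (4) gives
$$\mathbb E[Y_{k+1}\mid\mathcal G_k]\le Y_k-\Delta_k+\operatorname{tr}(V_{(k+1)}^{-1}D_k).$$
The trace is at most $\log(\det V_{(k+1)}/\det V_{(k)})$, and $Y_1\le d$. Hence $\mathbb E\sum_k\Delta_k\le2L$, and $\mathbb EY_k\le2L$ for each $k$.

For $B\succeq0$ we have $I-(I+B)^{-1}\succeq B/(1+\operatorname{tr}B)$. Apply this to $B=V_{(k)}^{-1/2}D_k'V_{(k)}^{-1/2}$ and use $D_k'\preceq D_k$. This gives
$$\|u_k\|^2_{D_k'}\le(1+X_k')\Delta_k\le(1+\log T)\Delta_k+Y_k\exp(X_k')/T,$$
where the last step uses $X-\log T\le\exp(X)/T$. Summing over $k\le T$ and applying Lemma 4,
$$M\,\mathbb E\sum_{t\text{ non-closing}}\ell_t=\mathbb E\sum_k\|u_k\|^2_{D_k'}\le2L(9+\log T).$$
Thus $\mathbb E\sum_tW_t\le8L+2\gamma\Gamma T+L(9+\log T)/(\gamma M)$. Substituting $\gamma$ completes the proof. ∎

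The next two lemmas are deterministic.

**Lemma 7.** *If $\pi=\mathrm{sm}(a)$ and $\pi'=\mathrm{sm}(a')$, then*
$$\mathrm{TV}(\pi,\pi')^2\le\sum_x(\pi(x)+\pi'(x))\min\{1,(a(x)-a'(x))^2/s^2\}.$$

*Proof.* By symmetry, assume that $\pi$ has the larger normalizing constant. Then $\pi'(x)\ge\pi(x)\exp((a'(x)-a(x))/s)$, so
$$\mathrm{TV}(\pi,\pi')=\sum_x(\pi(x)-\pi'(x))_+\le\sum_x\pi(x)\min\{1,|a(x)-a'(x)|/s\}.$$
Now apply Jensen's inequality. ∎

**Lemma 8.** *Let $f_t=g_t+\Lambda h_t$. For every expert $e^\circ$,*
$$\sum_t\big(f_t(e^\circ)-\mathbb E_{q_t}f_t\big)\le\sum_j\frac{\log|\mathcal S_j|}{\lambda_j}+48J\sqrt{d/m}\sum_t\omega_t.$$

*Proof.* Fix $t$. All expectations in this proof are under $q_t$. For a function $g$ on experts, let $\delta_j=\Phi_j[G_t+g]-\Phi_j[G_t]$. Then $\delta_J=g$ and
$$\delta_{j-1}=\lambda_j^{-1}\log\mathbb E[\exp(\lambda_j\delta_j)\mid e_{<j}].$$
Since $\lambda_j\le1$, Jensen's inequality and downward induction give
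$$\mathbb E[g\mid e_{\le j}]\le\delta_j\le\log\mathbb E[\exp(g)\mid e_{\le j}].\tag{6}$$

Take $g=g_t$, which has values in $[0,1]$, and let $\bar g=\mathbb E[g\mid e_{<j}]$. By (6),
$$|\delta_j-\bar g|\le(\exp(1)-1)\,\mathbb E\big[|g-\bar g|\ \big|\ e_{\le j}\big].$$
We have $(\exp(1)-1)^2<3$, and $\exp(y)\le1+y+y^2$ for $y\le1$. Therefore
$$\delta_{j-1}\le\mathbb E[\delta_j\mid e_{<j}]+3\lambda_j\operatorname{Var}(g\mid e_{<j}).\tag{7}$$

Draw $e\sim q_t$, and obtain $e'$ by resampling coordinates $j,\dots,J$ conditionally on $e_{<j}$. By (3), the final values of these two experts at $x$ differ by at most $4\rho_{j-1}w_t(x)$. Both experts have law $q_t$, and $|g(e)-g(e')|\le\mathrm{TV}(\pi_t^e,\pi_t^{e'})$. Lemma 7 gives
$$\mathbb E\operatorname{Var}(g\mid e_{<j})=\tfrac12\mathbb E(g(e)-g(e'))^2\le16\rho_{j-1}^2\omega_t.$$
Taking expectations in (7) and summing over $j$,
$$\Phi_0[G_t+g_t]-\Phi_0[G_t]\le\mathbb Eg_t+48J\sqrt{d/m}\,\omega_t.$$
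The left inequality of (6), with $g=-\Lambda h_t$ and $j=0$, gives
$$\Phi_0[G_t]-\Phi_0[G_t-\Lambda h_t]\le\Lambda\,\mathbb Eh_t.$$

Add the last two displays and sum over $t$. The left side telescopes to $\Phi_0[\sum_tf_t]$. By the definition of $\Phi_0$, this is at least $\sum_tf_t(e^\circ)-\sum_j\lambda_j^{-1}\log|\mathcal S_j|$. ∎

We now combine the lemmas. Let
$$\bar R=\mathbb E\sum_t\big(\max_xv_t(x)-\langle p_t,v_t\rangle\big).$$
This quantity is nonnegative, and it equals $\mathcal R(T)/M$ when the forecasts are exact.

**Theorem 9.** *In every environment of $\mathcal E(\kappa,C)$, Algorithm 1 satisfies*
$$\frac{\mathcal R(T)}M+\Lambda\bar R\le C+\tilde O\Big(Ts+\sqrt{dm}+\sqrt{\frac{\Gamma dT}M}\Big)+\Lambda\,\tilde O\Big(Ts+d\sqrt{\frac{\kappa T}M}+\kappa d^{3/2}\Big),$$
*where the last term is absent if $\Lambda=0$.*

*Proof.* Work on the event of Lemma 5. There, $0\le I_t-v_t\le2\beta w_t$, and Lemma 7 gives $\mathrm{TV}(\pi_t^{e^\circ},\pi_t^\star)\le2/T$. Lemmas 6 and 8 yield
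$$\begin{aligned}\sum_t\langle\pi_t^\star-p_t,r_t+\Lambda v_t\rangle\le{}&\sum_j\frac{\log|\mathcal S_j|}{\lambda_j}+48J\sqrt{d/m}\sum_t\omega_t\\&+\sum_tW_t+2\Lambda\beta\sum_t\langle p_t,w_t\rangle+2(1+\Lambda).\end{aligned}\tag{8}$$
The right side is always nonnegative, and the left side is at most $(1+\Lambda)T$. So the complement of the event adds at most $(1+\Lambda)J$ in expectation.

By (2) and Lemma 4, the first two terms on the right have expectation $\tilde O(\sqrt{dm})$. Lemmas 6 and 4 bound the next two, and $d\le\sqrt{dm}$.

It remains to compare $\pi_t^\star$ with the benchmark. The entropy of $\pi_t^\star$ is at most $\log K$, so
$$\max_xv_t(x)-\langle\pi_t^\star,v_t\rangle\le s\log K.\tag{9}$$
The function $c\mapsto r(x^\star(\mu_t),c)-\langle\pi_t^\star,r(\cdot,c)\rangle$ takes values in $[-1,1]$ and depends on $t$ only through $\mu_t$. Its mean under $\mu_t$ is the left side of (9). Grouping rounds by forecast and applying Assumption 2,
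$$\mathbb E\sum_t\big(r_t(x^\star(\mu_t))-\langle\pi_t^\star,r_t\rangle\big)\le Ts\log K+C.\tag{10}$$
Add the expectation of (8), inequality (10), and $\Lambda$ times the sum of (9) over $t$. ∎

*Proof of Theorem 1.* Since $1\le F\le T$, the choice $s=F/T$ is allowed. If $F=\sqrt{dT}$, then $\sqrt{dm}\le F$ because $m\le T$. Otherwise $F^3\ge\kappa d^2T$ and $F^2\ge dT\sqrt{\kappa/M}$, so
$$\sqrt{dm}\le d\sqrt{\frac{\kappa T}F}+\frac{dT}F\sqrt{\frac\kappa M}\le2F.$$
Theorem 9 and the trivial bound $\mathcal R(T)\le MT$ give the regret bound.

**Communication:** A synchronization exchanges $O(d^2)$ scalars with each agent. By Lemma 4 there are at most $4L$ synchronizations in expectation, so the expected cost is $O(Md^3\log(MT))$. ∎

*Proof of Theorem 3(a).* The hypotheses give $M\le A\le T$ and $A\le A'$. Thus $1/T\le s\le1/M$, and
$$\sqrt{dm}=O\Big(\frac1{s\sqrt M}\Big)=O(A'/M).$$
Also $Ts=A/M\ge\sqrt{T/M}\ge1$. Theorem 9 with $C=0$ becomes
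$$\mathcal R(T)+\Lambda M\bar R=\tilde O(A').$$
Since $\bar R\ge0$, the bound on $\mathcal E(\kappa,0)$ follows. For exact forecasts the left side is $(1+\Lambda)\mathcal R(T)$, so $\mathcal R(T)=\tilde O(A'/\Lambda)=\tilde O(A)$. ∎

## V. Lower Bounds

We allow a central controller that sees all rewards immediately, and we take the noise to be standard Gaussian. The actions are $x\in\{\pm1\}$, duplicated if $K>2$. The contexts are $+$, $-$ and $1,\dots,d-1$. With $\mathbf u_0,\dots,\mathbf u_{d-1}$ the standard basis, set
$$\phi_{x,\pm}=\tfrac12(1\pm x)\mathbf u_0,\qquad\phi_{x,j}=\tfrac12(\mathbf u_0+x\mathbf u_j),\qquad\theta^\star=(1,\theta_1,\dots,\theta_{d-1}),$$
where $|\theta_j|\le1$. All mean rewards lie in $[0,1]$. Under a context law $\nu$, the advantage of action $+1$ over action $-1$ is
$$\nu(+)-\nu(-)+\sum_j\nu(j)\theta_j.\tag{11}$$

The hard instances consist of *blocks*. Early in a block, the contexts favor the benchmark action while it is still unknown. The rest of the block repays this bias, which restores calibration.

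A block uses a context $j$ and a uniformly random sign $\sigma$. Its parameters are a length $n$, an integer $1\le n_1\le n/2$, and numbers $0<\alpha\le1/8$, $0<\delta\le1$ and $k\in[1,\infty]$. Put $\theta_j=\sigma\delta$ and $\varepsilon=1/(8\sqrt{n_1})$. Throughout the block the forecast is
$$\mu(j)=\alpha,\qquad\mu(\pm)=(1-\alpha)/2.$$
In the first $n_1$ rounds the true law is
$$\nu(j)=\alpha/k,\qquad\nu(\pm)=(1-\alpha/k\pm\sigma\varepsilon)/2.$$
In the remaining rounds it is $\nu'=\mu+\frac{n_1}{n-n_1}(\mu-\nu)$.

Since $n_1\nu+(n-n_1)\nu'=n\mu$, the block is perfectly calibrated. Both $\nu(\pm)$ and $\nu'(\pm)$ are within $1/8$ of $\mu(\pm)\ge7/16$, and $\nu'(j)\ge\alpha$. So Assumption 3 holds with constant $\max\{2,k\}$.

The benchmark action is $\sigma$. Let $P_1$ and $P_2$ be the expected fractions of plays equal to $-\sigma$ in the two phases.

**Lemma 10.** *Suppose that the rounds before the block do not depend on $\sigma$. The expected regret in the block is at least*
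$$M\Big[\frac{\sqrt{n_1}}8(P_1-P_2)+\frac{n\alpha\delta}2P_2\Big].\tag{12}$$
*If $n_1\alpha M\delta^2/k\le1/8$, then $P_1\ge3/8$. If $n_1\alpha/k\le1/4$, then $P_1\ge1/4$.*

*Proof.* By (11), the advantage of $\sigma$ is at least $\varepsilon$ in the first phase and at least $\alpha\delta-n_1\varepsilon/(n-n_1)$ in the second. This gives (12).

Let $\Delta$ be the total variation distance between the histories up to the end of the first phase under $\sigma=1$ and $\sigma=-1$. Then $P_1\ge(1-\Delta)/2$.

Since $\nu(\pm)\ge3/8$, each context contributes at most $8\varepsilon^2/3$ to the Kullback–Leibler divergence, for a total of at most $1/24$. The reward laws differ only in context $j$, and the rewards contribute $n_1\alpha M\delta^2/(2k)$. Under the first condition, Pinsker's inequality gives $\Delta\le\sqrt{5/96}<1/4$.

Under the second condition, couple the two context sequences so that they differ with probability at most $\sqrt{1/48}$. If they agree and $j$ never occurs, the histories can be made identical. Hence $\Delta\le\sqrt{1/48}+1/4<1/2$. ∎

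*Proof of Theorem 2.* It suffices to prove the two terms separately.

**The term $MF$.** Use $d-1$ consecutive blocks with independent signs, one for each $j$, with $n=\lfloor T/(d-1)\rfloor\ge2$ and $k=\kappa$. In leftover rounds, let $\mu_t=\nu_t$ be uniform on $\{+,-\}$, which contributes zero regret. The environment lies in $\mathcal E(\kappa,0)$. Consider two parameter choices:

- $n_1=\lfloor\frac n2\min\{1,\sqrt{\kappa/M}\}\rfloor$, $\ \alpha=1/8$ and $\delta=2\sqrt{n_1}/n$. Then $n_1\alpha M\delta^2/\kappa\le1/8$.
- $n_1=\lfloor\min\{n/2,(\kappa n)^{2/3}\}\rfloor$, $\ \alpha=\sqrt{n_1}/(4n)$ and $\delta=1$. Then $n_1\alpha/\kappa\le1/4$.

Take the choice with the larger $n_1$, which is at least 1. Since $n_1\le n/2$ and $n\ge2$, we have $\alpha\le1/8$ and $\delta\le1$. In both cases $n\alpha\delta/2=\sqrt{n_1}/8$, so the terms in $P_2$ cancel in (12). By Lemma 10, the regret averaged over the signs is at least
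$$M(d-1)\sqrt{n_1}/32=\Omega(MF).$$

**The term $M\min\{C,T\}$.** We use the standard bisection argument for thresholds. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Put $\varepsilon=\min\{C/T,1/8\}$, $\ \delta=1/\sqrt{MT}$, and
$$\vartheta_t=\delta\sum_{\tau<t}\sigma_\tau2^{-\tau},\qquad\theta_1=\vartheta_{T+1}.$$
Define
$$\mu_t(1)=\nu_t(1)=\tfrac18,\qquad\mu_t(\pm)=\frac{7\mp\vartheta_t}{16},\qquad\nu_t(\pm)=\mu_t(\pm)\pm\frac{\sigma_t\varepsilon}2.$$
This environment lies in $\mathcal E(2,C)$. Under $\mu_t$, the advantage (11) is $(\theta_1-\vartheta_t)/8$, which has sign $\sigma_t$. So the benchmark plays $\sigma_t$, and playing $-\sigma_t$ costs at least $\varepsilon$ under $\nu_t$.

Flipping $\sigma_t$ changes neither $\mu_1,\dots,\mu_t$ nor the laws of earlier contexts. It moves each mean reward by at most $\delta$. The two laws of the information available when acting in round $t$ thus have divergence at most $MT\delta^2/2=1/2$, and total variation distance at most $1/2$. Each play therefore equals $-\sigma_t$ with probability at least $1/4$, and the average regret is at least $MT\varepsilon/4$. ∎

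*Proof of Theorem 3(b).* Use one block with
$$n=T,\quad k=1,\quad\alpha=\frac18,\quad\delta=\frac{128A}{MT},\quad n_1=\Big\lfloor\frac1{M\delta^2}\Big\rfloor.$$
The hypotheses give $1\le n_1\le T/2$ and $\delta\le1$. By Lemma 10, $P_1\ge3/8$.

For each $\sigma$, consider the exact environment with the same $\theta^\star$ and the same forecast. In it, each play of $-\sigma$ costs $\delta/8$, so the expected number of such plays is at most $8A/\delta=MT/16$. Their expected fraction in the second phase is therefore at most $1/8$.

The two environments differ only in their context laws. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between the full histories is at most
$$n_1\chi^2(\nu\|\mu)+(T-n_1)\chi^2(\nu'\|\mu)\le2n_1\cdot\tfrac87\varepsilon^2=\tfrac1{28}.$$
Their total variation distance is thus less than $1/7$, so $P_2\le1/8+1/7$. By (12), the average regret in the calibrated environment is at least
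$$\frac{M\sqrt{n_1}}8\Big(\frac14-\frac17\Big)=\Omega\Big(\frac{M^{3/2}T}A\Big).\qquad∎$$

## VI. Conclusion

We studied distributed linear bandits with a shared, delayed context whose forecasts are calibrated but not exact. With bounded coverage and a long horizon, collaboration divides the regret per agent by $M^{1/4}$, compared with $M^{1/2}$ under exact forecasts. No protocol attains both rates, and Algorithm 1 attains every optimal compromise between them up to logarithmic factors.

Three questions remain open. Algorithm 1 enumerates exponentially many experts, and we do not know a polynomial-time method with the same guarantee. When $M<\Gamma^2$, our bounds can differ by a factor of up to $\sqrt\Gamma/M^{1/4}$ beyond logarithms. Finally, Theorem 3 does not determine how the trade-off depends on $d$ and $\kappa$.
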